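\documentclass[journal]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\bA}{\mathbf A}\newcommand{\bE}{\mathbf E}\newcommand{\bJ}{\mathbf J}
\newcommand{\bK}{\mathbf K}\newcommand{\bQ}{\mathbf Q}\newcommand{\bU}{\mathbf U}
\newcommand{\bV}{\mathbf V}\newcommand{\bW}{\mathbf W}\newcommand{\bX}{\mathbf X}
\newcommand{\bZ}{\mathbf Z}\newcommand{\bM}{\mathbf M}
\newcommand{\ba}{\mathbf a}\newcommand{\be}{\mathbf e}\newcommand{\bo}{\mathbf o}
\newcommand{\bp}{\mathbf p}\newcommand{\bq}{\mathbf q}\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}\newcommand{\bw}{\mathbf w}\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}\newcommand{\bz}{\mathbf z}\newcommand{\one}{\mathbf 1}
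\newcommand{\bth}{{\boldsymbol\theta}}\newcommand{\bga}{{\boldsymbol\gamma}}
\newcommand{\bbe}{{\boldsymbol\beta}}\newcommand{\bom}{{\boldsymbol\omega}}
\newcommand{\gin}{\mathbf g^{\rm in}}\newcommand{\gout}{\mathbf g^{\rm out}}
\newcommand{\R}{\mathbb R}\newcommand{\E}{\mathbb E}
\newcommand{\cF}{\mathcal F}\newcommand{\cR}{\mathcal R}\newcommand{\cL}{\mathcal L}
\newcommand{\cE}{\mathcal E}\newcommand{\cO}{\mathcal O}
\newcommand{\MA}{{\rm MA}}\newcommand{\Var}{{\rm Var}}\newcommand{\LN}{{\rm LN}}
\newcommand{\rn}[1]{\|#1\|_{\rm r}}

\begin{document}
\title{Sharp Depth Scaling of Trained Transformers under Layer Normalization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The hidden states of a Transformer can grow with its depth $D$, at a rate that depends on where layer normalization is placed. Kan et al.\ bounded this growth by an exponential in $D$ for Pre-LN models trained with weight decay, and by $\cO(D)$ for Peri-LN models. In this paper, we find the sharp rates for training with weight decay, and they rank the two placements in the opposite order. Optimal Pre-LN models have hidden states bounded independently of depth. Optimal Peri-LN models grow like $\sqrt D$ in the worst case. On a fixed training set, we prove that they grow exactly like $1$, $\log D$, $D^{1/4}$ or $D^{1/4}\sqrt{\log D}$, according to the loss and to whether the output head is trained. A scaling symmetry gives corresponding upper bounds at stationary points and along gradient descent. When the normalization has a positive stabilizing constant, we also prove Wasserstein and gradient bounds that are uniform in depth for both placements.
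\end{abstract}

\section{Introduction}

Each block of a Transformer adds its output to a running hidden state. In a deep model these contributions accumulate, and their size affects both numerical precision and the flow of gradients. Layer normalization (LN)~\cite{ba} is the usual means of keeping them in check.

Two placements of LN are in common use. Pre-LN normalizes what enters each attention and feedforward module~\cite{xiong}. Peri-LN also normalizes what leaves it~\cite{kim}. Kan et al.~\cite{kan} compared the two by treating training as an optimal control problem. For Pre-LN with weight decay, they bound the terminal hidden state by $(1+C(\lambda))^D$ times the input, where $D$ is the depth. For Peri-LN, they prove $\cO(D)$ growth of the magnitude, $\cO(D^2)$ growth of the variance, and a Wasserstein estimate with an additive error $\cO(D)$. Later work notes that Pre-LN updates are also bounded when the weights are~\cite{huan,loop}, which gives a linear bound for that placement too. Appendix~\ref{app:related} reviews the literature.

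In this paper, we determine the rates that training with weight decay selects. The estimates above allow every layer to be as large as the largest one, and for arbitrary weights the linear rate cannot be improved. The layers of a trained model, however, share one budget, whose size does not depend on $D$. Upper bounds follow quickly from this observation. Most of our work goes into finding how much of the budget an optimal model spends, and into recovering the budget without assuming optimality. Table~\ref{tab} lists the resulting rates.

Our contributions are the following.
\begin{itemize}
\item We replace the exponential bound for Pre-LN by an explicit constant, and the linear bound for Peri-LN by $\cO(\sqrt D)$, with a matching lower bound.
\item We find the exact order of growth of optimal Peri-LN models on a fixed training set, for the squared and softmax losses. The proof rests on a controllability estimate with optimal dependence on depth.
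\item We give bounds at all stationary points, along gradient flow and clipped stochastic gradient descent, and for noisy training with frozen gains.
\item For LN with a positive stabilizing constant, we remove the additive error from the Wasserstein estimate and bound the whole backpropagation product uniformly in depth.
\end{itemize}

\begin{table}[t]
\centering
\caption{Dependence on the depth $D$. The last column concerns near-minimizers of the weight decay objective \eqref{eq:obj}. The Peri-LN bounds of \cite{kan} assume only bounded gains and biases.}
\label{tab}
\begin{tabular}{@{}lcc@{}}
\toprule
 & \cite{kan} & This paper\\
\midrule
Pre-LN magnitude & $e^{\cO(D)}$ & $\cO(1)$\\
Peri-LN magnitude, worst case & $\cO(D)$ & $\Theta(\sqrt D)$\\
Peri-LN variances, worst case & $\cO(D^2)$ & $\Theta(D)$\\
Peri-LN magnitude, fixed data: & &\\
\quad frozen head, squared loss & $\cO(D)$ & $\cO(1)$\\
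\quad frozen head, softmax loss & $\cO(D)$ & $\Theta(\log D)$ or $\cO(1)$\\
\quad trained head, squared loss & $\cO(D)$ & $\Theta(D^{1/4})$\\
\quad trained head, softmax loss & $\cO(D)$ & $\Theta(D^{1/4}\sqrt{\log D})$\\
Additive $W_p$ error ($\epsilon>0$) & $\cO(D)$ & $0$\\
\bottomrule
\end{tabular}
\end{table}

\section{Background and Setup}\label{sec:setup}

This section fixes the architecture, which is that of~\cite{kan}, and introduces one quantity that controls all the moments studied there.

\paragraph{Notation}
A hidden state $\bX\in\R^{d\times n}$ has $n$ tokens $\bx_j\in\R^d$ as its columns. An unadorned $\|\cdot\|$ is the Euclidean or Frobenius norm, and
\[
\rn{\bX}=\max_j\|\bx_j\|/\sqrt d
\]
is the largest root mean square of a token. We write $\MA(\bX)$ for the mean absolute value of the $nd$ entries and $\Var(\bX)$ for their sample variance. The Wasserstein distance $W_p$, $p\ge1$, is taken with respect to $\rn{\cdot}$. The orthogonal projection onto $\one^\perp\subset\R^d$ is $\Pi$.

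\paragraph{Transformers}
A model of depth $D$ computes
\begin{equation}\label{eq:dyn}
\bX_{i+\frac12}=\bX_i+f_i(\bX_i),\qquad i=0,\tfrac12,\dots,D-\tfrac12 .
\end{equation}
The sublayers $f_i$ are built alternately from the modules
\begin{align*}
f_{\rm attn}(\bZ)&=\sum_{h=1}^H\bW^h\bV^h\bZ\,{\rm softmax}\Big(\frac{(\bK^h\bZ)^\top\bQ^h\bZ}{\sqrt k}\Big),\\
f_{\rm ffn}(\bZ)&=\bW\phi(\bV\bZ),
\end{align*}
starting with attention, and each has its own parameters. Here $\bQ^h,\bK^h,\bV^h\in\R^{k\times d}$. The softmax acts on columns and may be causally masked. We take $d\ge3$, $k\ge2$ and feedforward width at least $2$. The activation is $L_\phi$-Lipschitz and satisfies
\[
|\phi(s)|\le|s|,\qquad \phi(s)-\phi(-s)=s .
\]
ReLU, GELU and SiLU are examples.

\paragraph{Layer Normalization}
LN acts on each token by
\[
\LN(\bx)=\bga\odot\hat\bx+\bbe,\qquad
\hat\bx=\frac{\Pi\bx}{\sqrt{\|\Pi\bx\|^2/d+\epsilon}},
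\]
with $0/0=0$. We call $\hat\bx$ the standardization of $\bx$. The analysis of~\cite{kan} takes $\epsilon=0$, while implementations take $\epsilon>0$. Our statements hold for every $\epsilon\ge0$ unless they specify a case.

\paragraph{Pre-LN and Peri-LN}
For a module $f$, the two placements give the sublayers
\[
f^{\rm Pre}=f\circ\LN^{\rm in},\qquad
f^{\rm Peri}=\LN^{\rm out}\circ f\circ\LN^{\rm in}.
\]
We collect the matrices $\bW^h,\bW$ of all sublayers in a vector $\bw$, and the matrices $\bV^h,\bV$ in $\bv$. The gains and biases of all input and output normalizations form $\gin$ and $\gout$. Finally, $\rho=\max_i\sup_{\bX}\rn{\LN_i^{\rm in}(\bX)}$.

\paragraph{Path Length}
No token can travel further than
\[
\Lambda=\sum_i\sup_{\bX}\rn{f_i(\bX)},
\]
whether or not the input comes from the training distribution.

\begin{lemma}\label{lem:basic}
We have $\rho\le\|\gin\|$ and $\rho\le\max_i(\|\bga_i^{\rm in}\|_\infty+\|\bbe_i^{\rm in}\|_\infty)$. Moreover,
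\begin{equation}\label{eq:len}
\Lambda\le
\begin{cases}
\rho\,\|\bw\|\,\|\bv\| & \text{under Pre-LN},\\
\sqrt{2D}\,\|\gout\| & \text{under Peri-LN}.
\end{cases}
\end{equation}
Under either placement, every hidden state satisfies
\begin{align*}
\MA(\bX_i)&\le\MA(\bX_0)+\Lambda,\\
\Var(\bX_i)&\le(\|\bX_0\|+\sqrt{nd}\,\Lambda)^2/(nd-1).
\end{align*}
The standard deviation of an entry of $\bX_i$ across the data exceeds that of the same entry of $\bX_0$ by at most $\sqrt d\,\Lambda$.
\end{lemma}

\section{Forward Stability of Trained Transformers}\label{sec:forward}

We first bound $\Lambda$ for near-optimal models and show that the bounds are sharp. We then drop the assumption of optimality. All proofs are in the appendices.

\subsection{Training Formulation}

Let $G\ge0$ be a loss and let $\bth$ collect the trained parameters. These are all the parameters of \eqref{eq:dyn} unless we say otherwise, and they may also include an embedding or an output head. With weight decay $\lambda>0$, the control problem of~\cite{kan} is to minimize
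\begin{equation}\label{eq:obj}
\cF(\bth)=\cR(\bth)+\frac\lambda2\|\bth\|^2,\qquad
\cR(\bth)=\E\,G(\bX_D,\by),
\end{equation}
subject to \eqref{eq:dyn}. We call $\bth$ \emph{$\delta$-optimal} if $\cF(\bth)\le\inf\cF+\delta$. The tolerance is needed because the infimum may not be attained: when $\epsilon=0$, shrinking $\bw$ leaves a Peri-LN model unchanged.

At $\bth=0$ every sublayer vanishes, so $\cR_0=\cR(0)$ does not depend on $D$. We assume it is finite. Comparison with $\bth=0$ shows that every $\delta$-optimal model obeys
\begin{equation}\label{eq:budget}
\|\bth\|\le B:=\sqrt{2(\cR_0+\delta)/\lambda}.
\end{equation}

\subsection{Bounded Growth of Pre-LN}

\begin{theorem}[Depth-independent Bound]\label{thm:pre}
Every $\delta$-optimal Pre-LN Transformer satisfies
\[
\Lambda\le\Big(\frac{2(\cR_0+\delta)}{3\lambda}\Big)^{3/2}=\cO(1).
\]
If the LN parameters are frozen and only the matrices are trained, then $\Lambda\le\rho(\cR_0+\delta)/\lambda$.
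\end{theorem}

By Lemma~\ref{lem:basic}, the magnitude and both variances are therefore bounded at all layers, uniformly in depth. This replaces the factor $(1+C(\lambda))^D$ of~\cite[Thm.~3]{kan}. The reason is that a Pre-LN update is a product of at least two penalized factors. A bound on the sum of their squares controls the sum of the updates, with no loss in $D$.

\subsection{Square-root Growth of Peri-LN}

A Peri-LN update is linear in $\gout$. Spreading a displacement over more layers thus lowers its cost, and optimal models take advantage of this.

\begin{theorem}[Sharp Worst-case Growth]\label{thm:peri}
Every $\delta$-optimal Peri-LN Transformer satisfies
\[
\Lambda\le B\sqrt{2D},\qquad
\MA(\bX_i)\le\MA(\bX_0)+2B\sqrt{D/d}.
\]
In particular, its entry-wise and data-wise variances are $\cO(D)$.

Conversely, let $\epsilon=0$, let $d$ be even, and put $r=\sqrt{D/(\lambda d)}$. For all $D,\lambda$ and $\tau>0$, there is a logistic regression problem with a frozen linear head, $\cR_0\le\log2$, and two inputs $\bX_0^\pm$ with $\rn{\bX_0^\pm}=\tau$, for which every $\frac1{20}$-optimal model has
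\begin{gather*}
\max_\pm\MA(\bX_D^\pm)\ge\frac r{10},\qquad
\max_\pm\Var(\bX_D^\pm)\ge\frac{r^2}{100},\\
\rn{\bX_D^+-\bX_D^-}\ge\frac r5,
\end{gather*}
and an entry of $\bX_D$ with data-wise variance at least $r^2/100$.
\end{theorem}

For models trained with weight decay, this halves the exponents in~\cite[Thms.~4 and~5]{kan}. The bound on $\MA$ is sharp in $D$, $\lambda$ and $d$ simultaneously, up to an absolute constant. The proof shows that this remains true for $\epsilon>0$.

\subsection{Exact Growth Rates on a Fixed Training Set}

The head in the example of Theorem~\ref{thm:peri} depends on $D$. We now fix the learning problem and let only the depth vary.

Take finitely many embedded inputs, and attach labels to a nonempty set of their tokens. The risk is the average of $\ell(\bA\bx,y)$ over these tokens, where $\bx$ is the terminal state of the token and $y$ is its label. The loss $\ell$ is the squared error or, with $m\ge2$, the softmax cross-entropy. The head $\bA\in\R^{m\times d}$ is either frozen, or trained and penalized as part of $\bth$. We make one assumption on the inputs.
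\begin{itemize}
\item[(P)] No input token is a multiple of $\one$. Two input tokens with the same standardization are equal and occupy the same position in their sequences.
\end{itemize}
For tokens that are sums of a word embedding and a position embedding, (P) holds for almost every choice of the embeddings.

The \emph{context} of a token consists of its position and the list of input tokens that it may attend to. Hidden states depend only on contexts. The terminal states therefore form a matrix $\bZ\in\R^{d\times M}$, where $M$ is the number of contexts, and the risk is a function $\cL(\bA\bZ)$.

\begin{theorem}[Exact Rates for Peri-LN]\label{thm:exact}
Let $\epsilon=0$ and assume (P). For each $D$, take any $\frac1D$-optimal Peri-LN Transformer. As $D\to\infty$,
\[
1+\max\MA(\bX_D)=\Theta(\psi(D)),\qquad 1+\Lambda=\Theta(\psi(D)),
\]
where the maximum is over the training inputs and $\psi$ is as follows.
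\begin{enumerate}
\item Frozen head, with $\inf_{\bZ}\cL(\bA\bZ)$ attained, as it always is for the squared loss: $\psi=1$.
\item Frozen head and softmax loss, with that infimum not attained: $\psi=\log D$.
\item Trained head and squared loss, with some context having nonzero mean label: $\psi=D^{1/4}$.
\item Trained head and softmax loss, with no context having two different labels: $\psi=D^{1/4}\sqrt{\log D}$.
\end{enumerate}
The implied constants depend on the learning problem and on $\lambda$.
\end{theorem}

The main step is Lemma~\ref{lem:steer} in Appendix~\ref{app:steer}. It shows that steering all the training tokens from their initial states $\bZ_0$ to arbitrary targets $\bZ$ takes a squared parameter norm of order exactly $\|\bZ-\bZ_0\|^2/D$. Training thus behaves like a problem over free terminal states with a ridge penalty of strength $1/D$. The exponent $1/4$ arises because a trained head can shrink by a factor $t$ while the states grow by $t$, at a total cost of order $t^{-2}+t^2/D$.

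In cases 2--4, the hidden states of near-optimal Peri-LN models diverge with depth. On the same problems, those of Pre-LN models stay bounded by Theorem~\ref{thm:pre}.

\subsection{Stationary Points and Training Trajectories}

An optimizer need not reach the set described by \eqref{eq:budget}, since standard initializations have $\|\bth\|^2$ of order $D$. A symmetry of the architecture supplies a budget nonetheless.

Let $\epsilon=0$, and let $\bX_0$ be a linear function of trained embedding tables $\bE$ that are not shared with the head. Assume that
\begin{equation}\label{eq:kappa}
G(c\bX,\by)\le G(\bX,\by)+\kappa(1-c),\qquad 0<c\le1,
\end{equation}
for some $\kappa\ge0$. A convex loss satisfies this with $\kappa=\sup_\by G(0,\by)$. For the softmax loss this value is $\log m$, whatever the head $\bA$. Any loss applied after a final LN satisfies \eqref{eq:kappa} with $\kappa=0$.

Call a group $\bom$ of parameters a \emph{dilation block} if multiplying it by $c>0$ multiplies every hidden state by $c$. Since $\LN^{\rm in}(c\bX)=\LN^{\rm in}(\bX)$, induction on the layers gives three examples: $(\bE,\gout)$ for Peri-LN, $(\bE,\bw)$ for Pre-LN, and $(\bE,\bv)$ for Pre-LN with ReLU.

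\begin{theorem}[Bounds without Optimality]\label{thm:dyn}
Let $\bom$ be a dilation block and assume \eqref{eq:kappa}. The remaining parameters may take any values and evolve in any way.
\begin{enumerate}
\item If $\cF$ is finite and has a local minimum or a vanishing gradient in $\bom$, then $\|\bom\|^2\le\kappa/\lambda$.
\item Along a gradient flow $\dot\bom=-\nabla_\bom\cF$,
\[
\|\bom(t)\|^2\le e^{-2\lambda t}\|\bom(0)\|^2+\kappa/\lambda .
\]
\item Let $\bom_{t+1}=(1-\eta\lambda)\bom_t-\eta\alpha_t\nabla_\bom\cR_t$ with $0<\eta\lambda\le1$. Here $\cR_t$ is the risk on any minibatch, differentiable at $\bom_t$, and the clipping factor $\alpha_t\in[0,1]$ ensures $\|\alpha_t\nabla_\bom\cR_t\|\le C$. Then
\[
\|\bom_t\|^2\le(1-\eta\lambda)^{2t}\|\bom_0\|^2+(\kappa+\eta C^2)/\lambda .
\]
\end{enumerate}
If $s$ is such a bound on the squared norms of the blocks listed above, then $\Lambda\le\sqrt{2Ds}$ for Peri-LN, and $\Lambda\le\rho s$ for Pre-LN with ReLU.
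\end{theorem}

For example, every stationary point of a Pre-LN ReLU model with softmax loss over $m$ words has $\Lambda\le\rho\log(m)/\lambda$. This holds for any data, depth and width. The factor $\rho$ is at most $1$ for LN without gains and biases. Under gradient flow, an initialization with $\|\bom(0)\|^2=\cO(D)$ contributes only $\cO(1)$ after time $\log(D)/(2\lambda)$.

\subsection{Peri-LN with Frozen Gains}

Gains are often exempted from weight decay. The square-root bound survives with frozen gains if training is noisy. We model noise by the Gibbs law, which is the equilibrium of Langevin dynamics.

\begin{proposition}\label{prop:gibbs}
In a Peri-LN Transformer, freeze the LN parameters with $\|\bga_i^{\rm out}\|_\infty\le\gamma_{\max}$. Let $0\le G\le G_{\max}$, and draw the matrices from the density proportional to $e^{-\cF/T}$, where $T>0$. For every input, $\bM_i=\bX_i-\bX_0-\sum_{j<i}\bbe_j^{\rm out}\one^\top$ satisfies
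\[
\E\max_i\frac{\|\bM_i\|^2}{nd}\le 8D\gamma_{\max}^2\Big(\log3+\frac{G_{\max}}T\Big).
\]
\end{proposition}

The softmax loss with a frozen head after a frozen final LN is bounded. For such losses, the term $2D\gamma_{\max}$ of~\cite[Thm.~4]{kan} becomes $\cO(\sqrt D\gamma_{\max})$ on average, at every fixed temperature.

\subsection{Uncertainty Quantification}

The Wasserstein estimate of~\cite[Thm.~6]{kan} has an additive term of order $D$, which remains when the two input laws coincide. For $\epsilon>0$, put
\begin{gather*}
\chi=\max\Big\{L_\phi,\;1+\frac{dB^4}{4\sqrt k}\Big\},\\
\Gamma^{\rm Pre}=\frac{\chi}{\sqrt\epsilon}\Big(\frac{B^2}3\Big)^{3/2},\qquad
\Gamma^{\rm Peri}=\frac{B}{\sqrt\epsilon}\,\Gamma^{\rm Pre},
\end{gather*}
and write $\Gamma$ for the constant of the placement in use.

\begin{theorem}\label{thm:uq}
Let a $\delta$-optimal Transformer map the input laws $\mu_0,\nu_0$ to $\mu_D,\nu_D$. Then
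\[
W_p(\mu_D,\nu_D)\le W_p(\mu_0,\nu_0)+2\Lambda,
\]
where $\Lambda$ is $\cO(1)$ for Pre-LN and $\cO(\sqrt D)$ for Peri-LN. If $\epsilon>0$, then under either placement
\[
W_p(\mu_D,\nu_D)\le e^{\Gamma}\,W_p(\mu_0,\nu_0).
\]
\end{theorem}

The second estimate has no additive term and does not involve $D$. It requires $\epsilon>0$. Indeed, letting $\tau\to0$ in Theorem~\ref{thm:peri} shows that for Peri-LN with $\epsilon=0$, an additive term of order $\sqrt D$ is unavoidable.

\section{Backward Stability of Trained Transformers}\label{sec:backward}

Gradients reach layer $i$ through the derivative $\bJ_{i:D}$ of the map $\bX_i\mapsto\bX_D$. Propositions~7 and~8 of~\cite{kan} describe how each factor of $\bJ_{i:D}$ responds to a rescaling of the weights. Even a uniform bound on the factors would allow their product to be exponential in $D$. Weight decay makes the sensitivities summable.

\begin{proposition}\label{prop:back}
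Let $\epsilon>0$. Under either placement, every $\delta$-optimal Transformer satisfies
\[
\sum_i{\rm Lip}(f_i)\le\Gamma
\]
in the norm $\rn{\cdot}$. Hence each map $\bX_i\mapsto\bX_D$ is $e^\Gamma$-Lipschitz, and the induced norm of $\bJ_{i:D}$ is at most $e^\Gamma$ wherever it exists.
\end{proposition}

Backpropagation through the whole model therefore amplifies a gradient, measured in the dual norm, by a factor that is bounded uniformly in depth.

\section{The Threshold for Scaled Residual Steps}\label{sec:dt}

Kan et al.\ propose the update $\bX_{i+\frac12}=\bX_i+\Delta t\,f_i(\bX_i)$ with $\Delta t<1$. For gains of fixed size, their Peri-LN bounds become uniform in depth when $\Delta t=\cO(1/D)$. Trained models tolerate much longer steps.

\begin{corollary}\label{cor:dt}
With step $\Delta t>0$, Theorems~\ref{thm:pre} and~\ref{thm:peri} hold with the bounds on the path length, the term $2B\sqrt{D/d}$, and $r$ all multiplied by $\Delta t$. The worst-case growth of Peri-LN is thus bounded in depth if and only if $\Delta t=\cO(D^{-1/2})$, while Pre-LN needs no scaling.
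\end{corollary}

The scale $D^{-1/2}$ is familiar from random initialization~\cite{marion}, where it comes from cancellation between layers. Here the layers may be perfectly aligned, and it comes from the shared budget.

\section{Discussion}

For the objective \eqref{eq:obj}, Pre-LN hidden states are bounded in depth, while Peri-LN hidden states grow at the rates of Theorems~\ref{thm:peri} and~\ref{thm:exact}. The difference is decided by the number of penalized factors that set the size of an update.

These results concern a quadratic penalty whose strength is fixed as $D$ grows. They do not cover AdamW, whose decoupled decay acts as a constraint on each coordinate~\cite{xie}. They therefore do not conflict with the training advantages of Peri-LN observed in~\cite{kim,kan}, and we report no experiments. The constants in Theorem~\ref{thm:exact} depend on the training set, and $e^\Gamma$ is very large at practical values of $\epsilon$. Those results settle the dependence on depth, but they are not numerical predictions for current models.

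\newpage
\onecolumn
\appendices

\section{Related Work}\label{app:related}

The question, the control formulation and the moments that we study come from Kan et al.~\cite{kan}, who build on the empirical comparison of Kim et al.~\cite{kim}. The boundedness of a Pre-LN update with bounded parameters is recorded in~\cite[Remark~2.5]{huan} and~\cite[Lemma~C.3]{loop}. Emadi~\cite{emadi} proves Lipschitz bounds for single layers in the norm $\rn{\cdot}$, independent of the sequence length. The single-layer calculation in Appendix~\ref{app:lip} is of that kind, and what we add is summability over the layers. Depth-uniform estimates are known under a residual scaling of $1/D$~\cite{gibson}, and Wasserstein stability is known under an explicit transport penalty~\cite{kanoc}. We use neither device. The effect of weight decay on activations is studied under independence assumptions in~\cite{muhtar} and experimentally in~\cite{mcc}.

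Esteve et al.~\cite{esteve} analyze regularized neural ODEs over long horizons by combining controllability with a rescaling of time. Boix-Adser\`a~\cite{boix} computes the cost of deep linear residual networks, where splitting a step among many layers lowers the penalty. The work closest to Theorem~\ref{thm:exact} is that of S\'uken\'ik et al.~\cite{sukenik}. They reduce deep regularized Transformers with a final LN to a model with free features on a sphere, and they too distinguish blocks with one and two weight matrices. We take from them the plan of separating contexts by attention and then moving one token at a time in small steps. Lemma~\ref{lem:steer} carries out this plan for Peri-LN, with given embeddings, in every dimension $d\ge3$, and at a cost quadratic in the displacement for arbitrarily distant targets. This last property is what yields growth rates. That one softmax layer can separate contexts is due to Kajitsuka and Sato~\cite{kaji}. The decomposition of the softmax loss in Appendix~\ref{app:exact} follows Ji and Telgarsky~\cite{ji}.

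Deriving norm identities from scaling symmetries is a standard technique~\cite{du,li,marcotte}. Theorem~\ref{thm:dyn} applies it to a symmetry that acts on all layers at once. We are not aware of earlier work that obtains the rates in the last column of Table~\ref{tab}.

\section{Properties of Layer Normalization}\label{app:basic}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
We have $\hat\bx\perp\one$ and $\|\hat\bx\|\le\sqrt d$. Hence $|\hat x_l|=|\langle\hat\bx,\Pi\be_l\rangle|\le\sqrt{d-1}$ for each standard basis vector $\be_l$. By Cauchy--Schwarz,
\begin{equation}\label{eq:lnbound}
\|\LN(\bx)\|\le\sqrt{d-1}\,\|\bga\|+\|\bbe\|\le\sqrt d\,\big(\|\bga\|^2+\|\bbe\|^2\big)^{1/2}.
\end{equation}
Also $\|\LN(\bx)\|\le\sqrt d(\|\bga\|_\infty+\|\bbe\|_\infty)$. These give the two bounds on $\rho$. Summing \eqref{eq:lnbound} over the $2D$ output normalizations and applying Cauchy--Schwarz gives \eqref{eq:len} for Peri-LN.

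Let $w_i$ and $v_i$ be the norms of the parts of $\bw$ and $\bv$ that belong to sublayer $i$. An attention head applies $\bW^h\bV^h$ to convex combinations of normalized tokens. Under Pre-LN, therefore,
\[
\rn{f_i(\bX)}\le\rho\sum_h\|\bW^h\|\|\bV^h\|\le\rho\,w_iv_i .
\]
The bound $\rho w_iv_i$ also holds for a feedforward sublayer, because $|\phi(s)|\le|s|$. Since $\sum_iw_iv_i\le\|\bw\|\|\bv\|$, we obtain \eqref{eq:len} for Pre-LN.

Finally, $\rn{\bX_i-\bX_0}\le\Lambda$. So $\bX_i-\bX_0$ has mean absolute value at most $\Lambda$, Frobenius norm at most $\sqrt{nd}\,\Lambda$, and entries at most $\sqrt d\,\Lambda$ in absolute value. The three moment bounds follow from the triangle inequality and $\Var(\bX)\le\|\bX\|^2/(nd-1)$.
\end{proof}

\paragraph{A Peri-LN switch}
We use the following construction twice. Let $\epsilon=0$. Take $\bu\perp\one$ with $\|\bu\|^2=d$, a vector $\bq\ne0$, a number $b$, and a scale $\alpha>0$. In a feedforward sublayer set $\bga^{\rm in}=\alpha\one$ and $\bbe^{\rm in}=-\alpha b\,\bq/\|\bq\|^2$. Let the first two rows of $\bV$ be $\pm\alpha\bq^\top$ and the first two columns of $\bW$ be $\pm\alpha\bu$, with all other rows and columns zero. Since $\phi(s)-\phi(-s)=s$, the module outputs $\alpha^3(\langle\bq,\hat\bx\rangle-b)\bu$. Consequently
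\begin{equation}\label{eq:switch}
f^{\rm Peri}(\bx)={\rm sign}\big(\langle\bq,\hat\bx\rangle-b\big)\,\bga^{\rm out}\odot\bu+\bbe^{\rm out}.
\end{equation}
This map does not depend on $\alpha$. As $\alpha\to0$, the squared norm of the sublayer's parameters tends to $\|\bga^{\rm out}\|^2+\|\bbe^{\rm out}\|^2$.

\section{Worst-case Growth under Weight Decay}\label{app:worst}

\begin{proof}[Proof of Theorem~\ref{thm:pre}]
By Lemma~\ref{lem:basic}, the arithmetic--geometric mean inequality and \eqref{eq:budget},
\begin{equation}\label{eq:amgm}
\Lambda\le\|\gin\|\|\bw\|\|\bv\|\le\big(\|\bth\|^2/3\big)^{3/2}\le(B^2/3)^{3/2}.
\end{equation}
With frozen LN parameters, zero matrices still give $f_i=0$, so \eqref{eq:budget} still holds. Then $\Lambda\le\rho\|\bw\|\|\bv\|\le\rho B^2/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:peri}]
\textbf{Upper bound.} The bound on $\Lambda$ follows from \eqref{eq:len} and \eqref{eq:budget}, and Lemma~\ref{lem:basic} then bounds the variances. Each column of $f_i(\bX)$ has $\ell^1$ norm at most $\sqrt d(\|\bga_i^{\rm out}\|+\|\bbe_i^{\rm out}\|)$. Cauchy--Schwarz over these $4D$ vectors gives $\MA(\bX_i-\bX_0)\le\sqrt{4D/d}\,\|\gout\|\le2B\sqrt{D/d}$.

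\textbf{Lower bound.} Fix $\bu\in\{\pm1\}^d$ with zero sum, and let $s(\bX)=\langle\bu\one^\top,\bX\rangle/(nd)$. The inputs $\bX_0^\pm=\pm\tau\bu\one^\top$ have equal probability and labels $y=\pm1$. The loss is
\[
G(\bX,y)=\ell\big(y\,s(\bX)/r\big),\qquad \ell(t)=\log(1+e^{-t}).
\]
Then $\cR_0=\ell(\tau/r)\le\log2$. Since $\ell'(0)=-1/2$ and $0\le\ell''\le1/4$,
\[
\log2-t/2\le\ell(t)\le\log2-t/2+t^2/8 .
\]
Set the attention sublayers to zero. In each of the $D$ feedforward sublayers, use \eqref{eq:switch} with $\bq=\bu$, $b=0$, $\bga^{\rm out}=\frac{2r}{5D}\one$ and $\bbe^{\rm out}=0$. The terminal states are $\pm(\tau+2r/5)\bu\one^\top$. As $\alpha\to0$, the penalty tends to $\frac\lambda2Dd\big(\frac{2r}{5D}\big)^2=\frac2{25}$. Hence
\[
\inf\cF\le\ell(2/5)+2/25\le\log2-1/10 .
\]
Now take any $\frac1{20}$-optimal model, and put $t=(s(\bX_D^+)-s(\bX_D^-))/2$. By convexity,
\[
\log2-\frac t{2r}\le\ell(t/r)\le\cR(\bth)\le\log2-\frac1{20},
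\]
so $t\ge r/10$. One of the two terminal states has $|s(\bX_D)|\ge t$. For every $\bX$ we have $|s(\bX)|\le\MA(\bX)\le\rn\bX$. We also have $s(\bX)^2\le\Var(\bX)$, by Cauchy--Schwarz, because $s$ is unchanged when a constant is subtracted from all entries. This proves the three displayed bounds. Some entry of $\bX_D^+-\bX_D^-$ has absolute value at least $2t$, and the data-wise variance of that entry is at least $t^2$.

For arbitrary $\epsilon\ge0$, keep only the input $\bX_0^+$ and compare with $\bga^{\rm out}=0$, $\bbe^{\rm out}=\frac{2r}{5D}\bu$. The same calculation gives $s(\bX_D^+)\ge r/10$. So the lower bounds on $\MA$ and on the entry-wise variance hold for every $\epsilon$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dt}]
The budget \eqref{eq:budget} does not involve $\Delta t$, and every increment is multiplied by $\Delta t$. This gives the upper bounds. For the lower bounds, take $r=\Delta t\sqrt{D/(\lambda d)}$ and replace $\frac{2r}{5D}$ by $\frac{2r}{5D\Delta t}$ in the comparison model. Its displacement is again $2r/5$ and its limiting penalty is again $2/25$.
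\end{proof}

\section{Controllability of Peri-LN Transformers}\label{app:steer}

Let $\bZ_0\in\R^{d\times M}$ list the input tokens $\bx_c$ of the $M$ contexts. By Lemma~\ref{lem:basic}, a model with terminal states $\bZ$ has $\|\bth\|^2\ge\rn{\bZ-\bZ_0}^2/(2D)$. The next lemma matches this bound up to a factor independent of $D$ and $\bZ$.

\begin{lemma}\label{lem:steer}
Let $\epsilon=0$, assume (P), and let $D\ge M$. For every $\bZ\in\R^{d\times M}$ and $\eta>0$, there is a Peri-LN Transformer of depth $D$ whose terminal states are within $\eta$ of $\bZ$ and whose sublayer parameters satisfy
\[
\|\bth\|^2\le\frac{2M}{D}\|\bZ-\bZ_0\|^2+\eta .
\]
\end{lemma}

\begin{proof}
Call a family of $M$ states \emph{separated} if their standardizations are nonzero and pairwise distinct.

\textbf{Step 1 (Separating the contexts).} We show that the first attention sublayer can produce a separated family, with arbitrarily small parameters and arbitrarily small displacement. Choose $\bq\perp\one$ so that $\langle\bq,\cdot\rangle$ is injective on the finite set of standardized input tokens. Choose orthogonal vectors $\bu_1,\bu_2\perp\one$ of norm $\sqrt d$, which is possible as $d\ge3$. Set $\bga^{\rm in}=\bbe^{\rm in}=\alpha\one$, and use a single nonzero head with
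\[
\bQ=\frac{\alpha\sqrt k}{d}\be_1\one^\top,\qquad
\bK=\alpha\be_1\bq^\top,\qquad
\bV=\alpha\Big(\frac1d\be_1\one^\top+\be_2\bq^\top\Big),\qquad
\bW=\alpha(\bu_1\be_1^\top+\bu_2\be_2^\top).
\]
The score given to a visible token $\bx$ is $\alpha^4\langle\bq,\hat\bx\rangle$. At context $c$, the module therefore outputs $\alpha^3(\bu_1+\xi_c(\alpha^4)\bu_2)$, where
\[
\xi_c=S_c'/S_c,\qquad S_c(t)=\sum_{\bx\text{ visible in }c}e^{t\langle\bq,\hat\bx\rangle}.
\]

Consider contexts $c\ne c'$ with $\hat\bx_c=\hat\bx_{c'}$. By (P), they have the same token and the same position. They thus see the same positions, and they differ at one of them. Again by (P), the standardized token that $c$ sees there occurs nowhere in $c'$. Exponentials with distinct rates are linearly independent, so $S_c\not\equiv S_{c'}$. As $S_c(0)=S_{c'}(0)$, it follows that $\xi_c\not\equiv\xi_{c'}$. These functions are real analytic, so $\xi_c(\alpha^4)\ne\xi_{c'}(\alpha^4)$ for all sufficiently small $\alpha>0$. Fix a small $\alpha$ that works for all such pairs.

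Let $\bo_c$ be the standardized module output, and set $\bga^{\rm out}=\zeta\one$ and $\bbe^{\rm out}=0$. The new states are $\bx_c+\zeta\bo_c$. For a pair as above, $\bo_c$ and $\bo_{c'}$ are linearly independent. The exterior product
\[
(\Pi\bx_c+\zeta\bo_c)\wedge(\Pi\bx_{c'}+\zeta\bo_{c'})
\]
is then a polynomial in $\zeta$ with nonzero coefficient of $\zeta^2$. It is nonzero for all sufficiently small $\zeta>0$, so the two new states have different standardizations. By continuity, all other pairs keep distinct standardizations for small $\zeta$, and all standardizations remain nonzero. The new family is separated, and both $\alpha$ and $\zeta$ can be as small as we wish.

\textbf{Step 2 (Moving one context).} Suppose that the current states $\bx_1,\dots,\bx_M$ are separated. Fix a context $c$ and a vector $\bp\in\R^d$. We construct a feedforward sublayer that moves $\bx_c$ by $\bp$ and fixes the other states.

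The standardizations are distinct points on the sphere of radius $\sqrt d$. So there is $b<d$ with $\langle\hat\bx_c,\hat\bx_{c'}\rangle<b$ for all $c'\ne c$. Put $d_1=\lfloor d/2\rfloor$ and $d_2=\lceil d/2\rceil$. Let $\bu$ have $d_1$ entries $\sqrt{d_2/d_1}$ and $d_2$ entries $-\sqrt{d_1/d_2}$. Then $\bu\perp\one$, $\|\bu\|^2=d$, and $u_l^2\ge1/2$ for all $l$. Apply \eqref{eq:switch} with
\[
\bq=\hat\bx_c,\qquad \gamma_l^{\rm out}=\frac{p_l}{2u_l},\qquad \bbe^{\rm out}=\frac\bp2 .
\]
The update is $\bp$ at $\bx_c$ and $0$ at every other state. Moreover $\|\bga^{\rm out}\|^2+\|\bbe^{\rm out}\|^2\le\|\bp\|^2$, and the remaining parameters of the sublayer can be made arbitrarily small.

\textbf{Step 3 (Moving all contexts).} Let $N=\lfloor D/M\rfloor\ge D/(2M)$. After Step~1, we treat the contexts in turn and assign $N$ feedforward sublayers to each. All unused sublayers are zero. Divide the segment from the current state of $c$ to its target $\bz_c$ into $N$ equal pieces. A position of $c$ can destroy separation only if it lies in $\R\one$, or in the span of $\one$ and the current state of another context. These are finitely many proper subspaces, because $d\ge3$. We may therefore perturb the endpoint of each piece by an arbitrarily small amount so that the family stays separated throughout. Step~2 realizes each of the resulting moves.

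As the perturbations and all small parameters tend to zero, the terminal states tend to $\bZ$, and the upper limit of $\|\bth\|^2$ is at most
\[
\sum_cN\cdot\frac{\|\bz_c-(\bZ_0)_c\|^2}{N^2}=\frac{\|\bZ-\bZ_0\|^2}{N}\le\frac{2M}D\|\bZ-\bZ_0\|^2 .\qedhere
\]
\end{proof}

\section{Exact Growth Rates of Peri-LN Transformers}\label{app:exact}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Constants in this proof do not depend on $D$. Let $\cR^*$ be the infimum of $\cL(\bA\bZ)$ over all $\bZ$, and also over all $\bA$ if the head is trained. Put $\cE_D=\inf\cF+1/D-\cR^*$. Let $\bth_D$ be $\frac1D$-optimal, with head $\bA_D$ and terminal states $\bZ_D$. Both $\cR(\bth_D)-\cR^*$ and the penalty are nonnegative, and their sum is at most $\cE_D$. Together with \eqref{eq:len}, this gives
\begin{equation}\label{eq:excess}
\cL(\bA_D\bZ_D)-\cR^*\le\cE_D,\qquad
\|\bth_D\|^2\le2\cE_D/\lambda,\qquad
\Lambda\le2\sqrt{D\cE_D/\lambda}.
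\end{equation}
On the other hand, Lemma~\ref{lem:steer} and the continuity of $\cL$ give, for $D\ge M$ and every admissible pair $(\bA,\bZ)$,
\begin{equation}\label{eq:compare}
\cE_D\le\cL(\bA\bZ)-\cR^*+\frac{C(1+\|\bZ\|^2)}D+\frac\lambda2\|\bA\|^2,
\end{equation}
where the last term is omitted for a frozen head. The quantity $\max\MA(\bX_D)$ is at most $\cO(1)+\Lambda$, and it is at least a positive constant times $\|\bZ_D\|$. It thus suffices to bound $\Lambda$ from above and $\|\bZ_D\|$ from below.

\textbf{Case 1.} Insert a minimizer $\bZ$ into \eqref{eq:compare}. Then $\cE_D=\cO(1/D)$, and $\Lambda=\cO(1)$ by \eqref{eq:excess}.

\textbf{Case 2.} Number the labeled tokens by $s=1,\dots,S$, with contexts $c(s)$ and labels $y_s$. If $\ba_y$ denotes row $y$ of $\bA$, then
\begin{equation}\label{eq:softmax}
\cL(\bA\bZ)=\frac1S\sum_s\log\Big(1+\sum_{y\ne y_s}e^{-b_{s,y}(\bZ)}\Big),\qquad
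b_{s,y}(\bZ)=\langle\ba_{y_s}-\ba_y,\bz_{c(s)}\rangle .
\end{equation}
Let $\mathcal C$ be the cone on which all the margins $b_{s,y}$ are nonnegative. Call a margin \emph{free} if it is positive somewhere on $\mathcal C$. By adding and rescaling points of $\mathcal C$, we find $\bU\in\mathcal C$ at which every free margin is at least $1$. All other margins vanish on $\mathcal C$. Let $\cL^0(\bZ)$ be the expression \eqref{eq:softmax} with the exponentials of the free margins deleted.

We claim that $\cL^0$ attains its minimum. Let $\mathcal K$ be the common kernel of the non-free margins, so that $\cL^0$ is invariant under translation by $\mathcal K$. If all non-free margins are nonnegative at some $\bU'$, then $\bU'+t\bU\in\mathcal C$ for large $t$, and hence $\bU'\in\mathcal K$. So at every unit vector of $\mathcal K^\perp$ some non-free margin is negative. By compactness, the smallest one is bounded above by a negative constant. Thus $\cL^0$ is coercive on $\mathcal K^\perp$, or constant if $\mathcal K^\perp=\{0\}$. In both cases it has a minimizer $\bZ^*$.

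We have $\cL(\bA\bZ)\ge\cL^0(\bZ)$ for all $\bZ$, and $\cL(\bA(\bZ^*+t\bU))\le\cL^0(\bZ^*)+Ce^{-t}$ for $t\ge0$. Therefore $\cR^*=\min\cL^0$. Taking $t=\log D$ in \eqref{eq:compare} gives $\cE_D=\cO(\log^2D/D)$, and so $\Lambda=\cO(\log D)$.

Since the infimum is not attained, some margin $b_{s,y}$ is free. The argument of the $s$th logarithm in $\cL^0(\bZ_D)$ is at most $e^{S\cR(\bth_D)}$, which is bounded by a constant $C'$. Hence
\[
\cE_D\ge\cL(\bA\bZ_D)-\cL^0(\bZ_D)\ge\frac1S\log\big(1+e^{-b_{s,y}(\bZ_D)}/C'\big).
\]
It follows that $b_{s,y}(\bZ_D)\ge\log D-2\log\log D-\cO(1)$. As $b_{s,y}$ is a fixed linear form, $\|\bZ_D\|=\Omega(\log D)$.

\textbf{Case 3.} The function $\cL$ depends only on the columns of labeled contexts and is coercive in them. The products $\bA\bZ$ are the matrices of rank at most $d$, which form a closed set. So $\cR^*$ is attained at some $(\bA^*,\bZ^*)$. Inserting $(D^{-1/4}\bA^*,D^{1/4}\bZ^*)$ into \eqref{eq:compare} gives $\cE_D=\cO(D^{-1/2})$. By \eqref{eq:excess},
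\[
\Lambda=\cO(D^{1/4}),\qquad\|\bA_D\|=\cO(D^{-1/4}).
\]
Predicting the nonzero mean label at one context, and zero elsewhere, shows that $\cR^*<\cL(0)$. Since $\cL(\bA_D\bZ_D)\to\cR^*$, the norm $\|\bA_D\bZ_D\|$ is bounded away from zero for large $D$. Hence $\|\bZ_D\|\ge\|\bA_D\bZ_D\|/\|\bA_D\|=\Omega(D^{1/4})$.

\textbf{Case 4.} Let the rows of $\bA^*$ be distinct unit vectors. Let $\bz_c^*$ be the row indexed by the label of $c$, or zero if $c$ has no label. All margins of $(\bA^*,\bZ^*)$ are then at least some $b_0>0$. With $t=\sqrt{\log(D)/b_0}$, the pair $(tD^{-1/4}\bA^*,\,tD^{1/4}\bZ^*)$ has risk at most $m/D$. So $\cR^*=0$, and \eqref{eq:compare} gives $\cE_D=\cO(D^{-1/2}\log D)$. By \eqref{eq:excess},
\[
\Lambda=\cO\big(D^{1/4}\sqrt{\log D}\big),\qquad\|\bA_D\|=\cO\big(D^{-1/4}\sqrt{\log D}\big).
\]
Every margin $b$ of $(\bA_D,\bZ_D)$ satisfies $\log(1+e^{-b})\le S\cE_D$, and hence $b\ge(\frac12-o(1))\log D$. Since $b\le2\|\bA_D\|\|\bZ_D\|$, we conclude that $\|\bZ_D\|=\Omega(D^{1/4}\sqrt{\log D})$.
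\end{proof}

\section{Forward Stability without Optimality}\label{app:dyn}

\begin{proof}[Proof of Theorem~\ref{thm:dyn}]
Hold the other parameters at their current values. By the definition of a dilation block and \eqref{eq:kappa}, we have $\cR(c\bom)\le\cR(\bom)+\kappa(1-c)$ for $0<c\le1$. The same holds for every minibatch risk. At a point of differentiability, letting $c\uparrow1$ gives
\begin{equation}\label{eq:virial}
-\langle\bom,\nabla_\bom\cR\rangle\le\kappa .
\end{equation}

\textbf{Part 1.} For $0<c<1$,
\[
\frac{\cF(c\bom)-\cF(\bom)}{1-c}\le\kappa-\frac\lambda2(1+c)\|\bom\|^2 .
\]
At a local minimum or a point with vanishing gradient, the lower limit of the left side as $c\uparrow1$ is nonnegative. Hence $\lambda\|\bom\|^2\le\kappa$.

\textbf{Part 2.} By \eqref{eq:virial}, $\frac{d}{dt}\|\bom\|^2\le2\kappa-2\lambda\|\bom\|^2$. Integrating this inequality gives the claim.

\textbf{Part 3.} Put $q=1-\eta\lambda\in[0,1)$. Expanding the square and using \eqref{eq:virial} for $\cR_t$ yields
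\[
\|\bom_{t+1}\|^2\le q^2\|\bom_t\|^2+2q\eta\kappa+\eta^2C^2 .
\]
The claim follows by iteration, because
\[
\frac{2q\eta\kappa+\eta^2C^2}{1-q^2}=\frac{2q\kappa+\eta C^2}{\lambda(1+q)}\le\frac{\kappa+\eta C^2}\lambda .
\]

The bounds on $\Lambda$ follow from \eqref{eq:len}, with $\|\gout\|^2\le s$ for Peri-LN and $\|\bw\|^2,\|\bv\|^2\le s$ for Pre-LN.
\end{proof}

For Proposition~\ref{prop:gibbs}, we use an inequality of Pinelis~\cite[Thm.~3.5]{pinelis}. If a martingale $(M_j)$ in a Hilbert space starts at $0$ and its increments satisfy $\sum_j{\rm ess\,sup}\|M_j-M_{j-1}\|^2\le b^2$, then $\mathbb P(\max_j\|M_j\|\ge t)\le2e^{-t^2/(2b^2)}$ for all $t\ge0$.

\begin{proof}[Proof of Proposition~\ref{prop:gibbs}]
Let $\mathbb P$ be the law under which all matrix entries are independent $\mathcal N(0,T/\lambda)$ variables. The Gibbs law has density $e^{-\cR/T}/\E_{\mathbb P}e^{-\cR/T}\le e^{G_{\max}/T}$ with respect to $\mathbb P$.

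Negating the matrices $\bW^h$ or $\bW$ of sublayer $i$ preserves $\mathbb P$ and leaves the earlier sublayers unchanged. It negates $\bM_{i+\frac12}-\bM_i$, because standardization is an odd map. So under $\mathbb P$, the sequence $\bM_i/\sqrt{nd}$ is a martingale with $2D$ increments of Frobenius norm at most $\gamma_{\max}$. We may assume $\gamma_{\max}>0$. Put
\[
Y=\frac{\max_i\|\bM_i\|^2}{8D\gamma_{\max}^2\,nd}.
\]
The inequality of Pinelis with $b^2=2D\gamma_{\max}^2$ gives $\mathbb P(Y\ge s)\le2e^{-2s}$. Hence $\E_{\mathbb P}e^Y\le1+\int_0^\infty2e^{-s}\,ds=3$. Under the Gibbs law, Jensen's inequality now gives $\E Y\le\log\E e^Y\le\log3+G_{\max}/T$.
\end{proof}

\section{Backward Stability and Uncertainty Quantification}\label{app:lip}

\begin{proof}[Proof of Proposition~\ref{prop:back}]
The derivative of $\bx\mapsto\hat\bx$ is
\[
\big(\|\Pi\bx\|^2/d+\epsilon\big)^{-1/2}\big(\Pi-\hat\bx\hat\bx^\top/d\big).
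\]
The second factor is symmetric with eigenvalues in $[0,1]$. So LN is Lipschitz with constant $\|\bga\|_\infty/\sqrt\epsilon$.

Every module receives its input in the convex set $\{\rn\bZ\le\rho\}$. Differentiate an attention head at a point of this set, in a direction $\dot\bZ$ with $\rn{\dot\bZ}\le1$. Each score $s_l$ has derivative $|\dot s_l|\le2d\rho\|\bK^h\|\|\bQ^h\|/\sqrt k$. A column $(a_l)$ of attention weights satisfies
\[
\sum_l|\dot a_l|=\sum_la_l\Big|\dot s_l-\sum_{l'}a_{l'}\dot s_{l'}\Big|\le\Big(\sum_la_l\dot s_l^2\Big)^{1/2}\le\max_l|\dot s_l| .
\]
The derivative of $\sum_la_l\bz_l$ therefore has root mean square at most $1+2d\rho^2\|\bK^h\|\|\bQ^h\|/\sqrt k$. This is at most $\chi$, since
\[
2\rho^2\|\bK^h\|\|\bQ^h\|\le\|\gin\|^2\big(\|\bK^h\|^2+\|\bQ^h\|^2\big)\le B^4/4 .
\]
With $w_i,v_i$ as in Appendix~\ref{app:basic}, the attention module of sublayer $i$ is thus $\chi w_iv_i$-Lipschitz on this set. The same holds for a feedforward module, as $L_\phi\le\chi$. Under Pre-LN, \eqref{eq:amgm} gives
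\[
\sum_i{\rm Lip}(f_i)\le\frac{\chi\|\gin\|}{\sqrt\epsilon}\sum_iw_iv_i\le\frac\chi{\sqrt\epsilon}\|\gin\|\|\bw\|\|\bv\|\le\Gamma^{\rm Pre}.
\]
Under Peri-LN, each term gains a factor $\|\bga_i^{\rm out}\|_\infty/\sqrt\epsilon\le B/\sqrt\epsilon$, which gives $\Gamma^{\rm Peri}$. Finally, the map $\bX_i\mapsto\bX_D$ has Lipschitz constant at most $\prod_{j\ge i}(1+{\rm Lip}(f_j))\le e^\Gamma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:uq}]
Any two inputs satisfy $\rn{\bX_D-\bX_D'}\le\rn{\bX_0-\bX_0'}+2\Lambda$. If $\epsilon>0$, they also satisfy $\rn{\bX_D-\bX_D'}\le e^\Gamma\rn{\bX_0-\bX_0'}$, by Proposition~\ref{prop:back}. The model maps each coupling of $\mu_0,\nu_0$ to a coupling of $\mu_D,\nu_D$. Taking $L^p$ norms and then the infimum over couplings proves both estimates. The orders of $\Lambda$ are those of Theorems~\ref{thm:pre} and~\ref{thm:peri}.
\end{proof}

\end{document}
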